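# Solving 2-TBSG with Simplex Steps for Both Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the simplex strategy iteration of Jia, Wen and Ye for two-player turn-based stochastic games (2-TBSG), the first player makes one simplex step and the second player computes an optimal counterstrategy. We ask how much precedence the second player needs when it, too, makes only simplex steps. Suppose that Dantzig's rule is applied to the actions of both players, with the second player's reduced costs weighted by $\lambda\ge1$. We prove that this method terminates on every game with discount factor $\gamma$ if and only if $\lambda\ge\gamma/(1-\gamma)$. Above the threshold it is strongly polynomial for fixed $\gamma$ and $\lambda$. Below the threshold it can cycle without meeting a tie. If the players take turns instead, then for every fixed $\gamma>1/2$ the second player needs $\Theta(l)$ steps per step of the first player, where $l$ is the number of states.

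## 1. Introduction

A discounted Markov decision process (MDP) is a linear program whose bases are its policies, and a simplex pivot changes the action of one state. A 2-TBSG [14] divides the states between a maximizing player and a minimizing player. Values, reduced costs and pivots still make sense, but the pivots of the two players move the values in opposite directions. Throughout, $l$ is the number of states, $m$ is the number of actions, $\gamma\in(0,1)$ is the discount factor, and $H=1/(1-\gamma)$.

For MDPs, Ye [17] proved that Dantzig's largest reduced cost rule needs $\mathcal O(mlH\log(lH))$ pivots. Scherrer [13] removed $l$ from the logarithm, and Post and Ye [11] gave a bound independent of $\gamma$ for deterministic transitions. Hansen, Miltersen and Zwick [4] extended Ye's analysis to strategy iteration for 2-TBSG; see also [1].

Jia, Wen and Ye [6] proposed the simplex strategy iteration, in which each Dantzig pivot of player 1 is answered by an optimal counterstrategy of player 2. They bounded its number of iterations by $\mathcal O(mlH\log(lH))$. When $\gamma$ is part of the input, the method is now known to be strongly polynomial on deterministic forward games [9] and exponential on general deterministic games [8, 12].

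All these results on games have player 2 solve an entire MDP in every iteration. Simply omitting this computation is unsafe. The simultaneous update of Pollatschek and Avi-Itzhak [10] can cycle [16], and so can other natural schemes [3], including principal pivoting on P-matrix complementarity problems [15]. Convergence can be recovered by approximating the counterstrategy [5, 7, 16] or by monitoring the Bellman residual [2]. These are the closest earlier results that we know. They give particular counterexamples, or sufficient conditions for methods that update all states at once.

We ask what happens to the algorithm of [6] when player 2 also makes single simplex steps. There are two natural ways to decide who moves, and we answer the question for both.

The first way compares the largest reduced costs of the two players, after multiplying that of player 2 by a weight $\lambda\ge1$. The choice $\lambda=1$ is Dantzig's rule for the whole game, and $\lambda\to\infty$ recovers the algorithm of [6]. We show that termination is guaranteed exactly when
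$$\lambda\ \ge\ \frac{\gamma}{1-\gamma}$$
(Theorems 4.1 and 5.1). Restricting to the two-action games studied in [6] lowers this threshold by at most a factor of two.

The second way gives player 2 a fixed number $k$ of steps after each step of player 1. We show that $k=\mathcal O(lH\log(2H))$ suffices, although such a turn need not reach an optimal counterstrategy. For every fixed $\gamma>1/2$, we show that $k=\Omega(l)$ is necessary (Theorems 4.2 and 5.3).

With suitable parameters, both methods find an exact equilibrium after $\mathcal O(ml^2H^2\log^2(2H))$ pivots of the two players together. Using [13] for the counterstrategies in [6] gives $\mathcal O(m^2l^2H^2\log(2H)\log(lH))$ pivots, so the new bound saves a factor of $m$. This comparison concerns pivoting methods, not the best running time for 2-TBSG by any method.

Section 2 collects notation and basic estimates. Section 3 states the two algorithms, and Section 4 bounds their complexity. Section 5 constructs the games on which they cycle.

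## 2. Preliminaries

A 2-TBSG is a tuple $(\mathcal S,\mathcal A,P,r,\gamma)$ with $\mathcal S=\mathcal S_1\cup\mathcal S_2$ and $\mathcal A=\mathcal A_1\cup\mathcal A_2$. We write $l_i=|\mathcal S_i|$ and assume $l_1,l_2\ge1$. An action $a$ belongs to one state $s(a)$, pays $r_a$, and draws the next state from the row $P_a$. Player 1 maximizes and player 2 minimizes. A strategy $\pi=(\pi_1,\pi_2)$ selects one action at every state, and a subscript $\pi$ selects the corresponding rows. Vector inequalities are entrywise, and $\|\cdot\|$ is the maximum norm.

**Definition 2.1.** The value vector and the reduced costs of $\pi$ are
$$v^\pi=(I-\gamma P_\pi)^{-1}r_\pi,\qquad r^\pi_a=r_a+\gamma P_av^\pi-v^\pi(s(a)).$$
We set
$$\Delta_1(\pi)=\max_{a\in\mathcal A_1}r^\pi_a,\qquad \Delta_2(\pi)=\max_{a\in\mathcal A_2}(-r^\pi_a).$$
If $\Delta_i(\pi)>0$, a *simplex step* of player $i$ switches one state to an action attaining $\Delta_i(\pi)$. Otherwise the step leaves $\pi$ unchanged.

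Both $\Delta_i$ are nonnegative, because $r^\pi$ vanishes on the actions of $\pi$. An *optimal counterstrategy* optimizes all entries of the value vector against a fixed strategy of the opponent. An *equilibrium* is a pair of mutually optimal counterstrategies. We use the following standard facts [4, 6, 14].

**Theorem 2.2.** *Optimal counterstrategies and equilibria exist, and all equilibria have the same value vector $v^*$. The component $\pi_i$ of $\pi$ is an optimal counterstrategy if and only if $\Delta_i(\pi)=0$.*

Fix an equilibrium $\pi^*$ and write $r^*=r^{\pi^*}$. The definitions give
$$v^{\pi'}-v^\pi=(I-\gamma P_{\pi'})^{-1}(r^\pi)_{\pi'}.\tag{1}$$
The inverse equals $\sum_{t\ge0}\gamma^tP_{\pi'}^t$, so it is entrywise at least $I$ and has row sums $H$. In particular, if $\pi'$ arises from $\pi$ by switching to a single action $a$, then
$$v^{\pi'}-v^\pi=r^\pi_a\,y,\qquad\text{where } 0\le y\le H\mathbf 1\text{ and } y(s(a))\ge1.\tag{2}$$

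**Definition 2.3.** Let $\hat\pi$ consist of $\pi_1$ and an optimal counterstrategy against it. Define
$$e(\pi)=\|v^*-v^{\hat\pi}\|,\qquad g(\pi)=\|v^\pi-v^{\hat\pi}\|,\qquad L(\pi)=\max_{a\in\pi}|r^*_a|.$$

The vector $v^{\hat\pi}$ depends only on $\pi_1$. It satisfies $v^{\hat\pi}\le v^\pi$ and $v^{\hat\pi}\le v^{\pi_1,\pi_2^*}\le v^*$. Our algorithms never compute it. We omit the argument $\pi$ when it is clear.

**Lemma 2.4.** *Every strategy satisfies:*

1. $\Delta_2\le g\le H\Delta_2$;
2. $r^{\hat\pi}_a\ge r^\pi_a-\gamma g$ *for every action $a$*;
3. $\Delta_1-g\le e\le H\Delta_1+g$;
4. $L/2\le\max(e,g)\le2HL$.

*Proof.* By (2), a simplex step of player 2 lowers one value by at least $\Delta_2$. The new vector is still at least $v^{\hat\pi}$, so $\Delta_2\le g$. Applying (1) with $\pi'=\hat\pi$ gives $g\le H\Delta_2$.

For item 2, put $w=v^\pi-v^{\hat\pi}$. Then $0\le w\le g\mathbf 1$ and $r^{\hat\pi}_a=r^\pi_a-\gamma P_aw+w(s(a))$.

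For $a\in\mathcal A_1$ we have $r_a+\gamma P_av^{\hat\pi}\le r_a+\gamma P_av^*\le v^*(s(a))$. Hence $r^{\hat\pi}_a\le e$, and item 2 gives $\Delta_1\le e+g$. Moreover, (1) gives $v^*\le v^{\pi_1^*,\pi_2}\le v^\pi+H\Delta_1\mathbf 1$. This proves item 3.

Finally, $-e\mathbf 1\le v^\pi-v^*\le g\mathbf 1$ and $(r^*)_\pi=(I-\gamma P_\pi)(v^\pi-v^*)$, so $L\le2\max(e,g)$. Since $r^*\ge0$ on $\mathcal A_2$, identity (1) gives $v^*-v^{\hat\pi}\le HL\mathbf 1$. It also gives $v^\pi-v^*\le HL\mathbf 1$. Thus $e\le HL$ and $g\le2HL$. ∎

The next lemma is a form of the action elimination argument of [4, 17]. We apply it with maximum norms, as in [1, 13].

**Lemma 2.5.** *Let $\Phi$ be a function on strategies with $cL\le\Phi\le CL$, where $0<c\le C$. Consider a sequence of strategies along which $\Phi$ is positive and each value is at most half the preceding one. This sequence has at most $m(1+\log_2(C/c))$ terms.*

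*Proof.* The function $L$ takes at most $m$ positive values. The terms with a given value $L_0$ have $\Phi\in[cL_0,CL_0]$, so there are at most $1+\log_2(C/c)$ of them. ∎

## 3. Two-Sided Simplex Algorithms

Both algorithms start from an arbitrary strategy and break ties within a simplex step arbitrarily.

> **Algorithm 1. Weighted simplex method, with weight $\lambda\ge1$**
>
> 1. If $\Delta_1(\pi)=\Delta_2(\pi)=0$, output $\pi$ and stop.
> 2. If $\Delta_1(\pi)>\lambda\Delta_2(\pi)$, make a simplex step of player 1. Otherwise make a simplex step of player 2.
> 3. Return to line 1.

> **Algorithm 2. Alternating simplex method, with $k\ge1$ replies**
>
> 1. If $\Delta_1(\pi)=\Delta_2(\pi)=0$, output $\pi$ and stop.
> 2. Make one simplex step of player 1, and then $k$ simplex steps of player 2. This is one *round*.
> 3. Return to line 1.

By Theorem 2.2, any output is an equilibrium. Each step requires only the evaluation of one strategy, which takes strongly polynomial time.

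The following two lemmas describe the effect of each player's steps.

**Lemma 3.1.** *Let $\pi'$ arise from $\pi$ by a simplex step of player 1 at state $s$, and evaluate $\Delta_1,\Delta_2,e,g$ at $\pi$.*

1. *If $\Delta_1\ge\gamma g$, then $v^{\hat\pi'}\ge v^{\hat\pi}$ and $v^{\hat\pi'}(s)\ge v^{\hat\pi}(s)+\Delta_1-\gamma g$.*
2. *In all cases, $e(\pi')\le e+Hg$ and $g(\pi')\le H(\Delta_2+H\Delta_1)$. These bounds also hold if the step leaves $\pi$ unchanged.*

*Proof.* Consider the vector $(r^{\hat\pi})_{\hat\pi'}$. It is nonnegative on $\mathcal S_2$ by Theorem 2.2, and it is zero on $\mathcal S_1\setminus\{s\}$. At $s$ it is at least $\Delta_1-\gamma g\ge-g$, by Lemma 2.4(2). Applying (1) to $\hat\pi$ and $\hat\pi'$ proves item 1 and the bound on $e(\pi')$.

By (2), every value rises by an amount in $[0,H\Delta_1]$. Hence no reduced cost falls by more than $H\Delta_1$, and $\Delta_2(\pi')\le\Delta_2+H\Delta_1$. Lemma 2.4(1) now bounds $g(\pi')$. It also covers the case $\pi'=\pi$. ∎

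**Lemma 3.2.** *Simplex steps of player 2 leave $v^{\hat\pi}$ unchanged and do not increase $g$. Any $R=\lceil2Hl_2\rceil$ consecutive such steps reduce $g$ to at most half its initial value.*

*Proof.* The first claim follows from (2), since $\pi_1$ is fixed. Let the initial value of $g$ be $g_0>0$. While $g>g_0/2$, each step lowers $\sum_{s\in\mathcal S_2}v^\pi(s)$ by at least $\Delta_2\ge g/H>g_0/(2H)$. This sum can fall by at most $l_2g_0$ in total. ∎

## 4. Strongly Polynomial Complexity of Two-Sided Simplex Algorithms

The vector $v^\pi$ is not monotone along either algorithm, so we follow $v^{\hat\pi}$ instead. For Algorithm 1 it is monotone once the weight reaches $\gamma H$.

**Theorem 4.1.** *Let $\lambda\ge1$ and $\kappa=\gamma H/\lambda$. If $\kappa\le1$, then Algorithm 1 terminates. If $\kappa<1$, then players 1 and 2 make at most*
$$\mathcal O\!\left(\frac{ml_1H}{1-\kappa}\log(2\lambda H)\right)\qquad\text{and}\qquad\mathcal O\!\left(\frac{ml_1l_2H^2}{1-\kappa}\log^2(2\lambda H)\right)$$
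*steps, respectively.*

*Proof.* Whenever player 1 moves,
$$\gamma g\le\gamma H\Delta_2=\kappa\lambda\Delta_2<\kappa\Delta_1.$$
By Lemmas 3.1 and 3.2, the vector $v^{\hat\pi}$ never decreases, and each step of player 1 raises it at the switched state by more than $(1-\kappa)\Delta_1\ge0$. So player 1 never returns to an earlier $\pi_1$. While $\pi_1$ is fixed, each step strictly lowers $\mathbf 1^Tv^\pi$. Hence the algorithm terminates.

Now assume $\kappa<1$ and put $D=\max(\Delta_1,\lambda\Delta_2)$. Lemma 2.4 gives $\max(e,g)\le2HD$ and $D\le2\lambda\max(e,g)$. Therefore
$$\frac{L}{4H}\le D\le4\lambda HL.$$
Divide the run into phases. A phase that starts with $D=D_0$ ends at the first strategy with $D\le D_0/2$. By Lemma 2.5 there are at most $m(1+\log_2(16\lambda H^2))$ phases.

Fix a phase, and let $\delta_1,\dots,\delta_p>D_0/2$ be the reduced costs of the steps of player 1 in it. At the start of the phase $e\le2HD_0$, so $\sum_{s\in\mathcal S_1}v^{\hat\pi}(s)$ can rise by at most $2Hl_1D_0$. With $B=2Hl_1/(1-\kappa)$, this yields
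$$\sum_{i=1}^p\delta_i\le BD_0,\qquad p\le2B.\tag{3}$$
Multiplying by the number of phases proves the bound for player 1.

The steps of player 2 in the phase form $p+1$ consecutive groups, some possibly empty. Number them $0,\dots,p$ and set $\delta_0=D_0$. Group $i$ starts with $g\le2H^2\delta_i$. This follows from Lemma 2.4(1) for $i=0$, and from Lemma 3.1(2) for $i\ge1$. Every step of player 2 in the phase is made at a strategy with $g\ge\Delta_2>D_0/(2\lambda)$. By Lemma 3.2, group $i$ has at most
$$R\left\lceil\log_2\frac{4\lambda H^2\delta_i}{D_0}\right\rceil\le R\left(\log_2(8\lambda H^2)+\frac{\delta_i}{D_0}\right)$$
steps. Summing with (3) gives $\mathcal O(RB\log(2\lambda H))$ steps per phase, as required. ∎

**Remark 1.** With $\lambda=2H$, player 1 makes $\mathcal O(ml_1H\log(2H))$ steps. This is within the iteration bound of [6], although optimal counterstrategies are no longer required. The two players together make $\mathcal O(ml_1l_2H^2\log^2(2H))$ steps.

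In Algorithm 2, a step of player 1 may lower $v^{\hat\pi}$. We show that this can happen only in a round that halves a suitable potential.

**Theorem 4.2.** *If $k\ge\lceil2Hl_2\rceil\,\lceil\log_2(32H^3)\rceil$, then Algorithm 2 terminates within $\mathcal O(ml_1H\log(2H))$ rounds.*

*Proof.* Put $\Phi=\max(e,8Hg)$. By Lemma 2.4, we have $L/2\le\Phi\le16H^2L$, and $\Phi=0$ only at an equilibrium.

Consider a round that starts at $\pi$, reaches $\pi'$ after the step of player 1, and ends at $\pi^+$. Unmarked quantities refer to $\pi$. Lemmas 3.1(2) and 2.4 give
$$g(\pi')\le H(\Delta_2+H\Delta_1)\le H^2(e+2g)\le2H^2\Phi.$$
By Lemma 3.2 and the choice of $k$, we have $8Hg(\pi^+)\le\Phi/2$ and $e(\pi^+)=e(\pi')$. There are two cases.

- If $\Delta_1\le\Phi/(4H)$, then $e(\pi^+)\le e+Hg\le H\Delta_1+g+Hg\le\Phi/2$. Hence $\Phi(\pi^+)\le\Phi/2$.
- If $\Delta_1>\Phi/(4H)$, then $\Delta_1-\gamma g>\Phi/(8H)$. By Lemma 3.1(1), the vector $v^{\hat\pi}$ does not decrease, and it rises at a state of player 1 by more than $\Phi/(8H)$. In particular, $\Phi(\pi^+)\le\Phi$.

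Divide the rounds into phases, ending a phase once $\Phi$ is at most half its initial value $\Phi_0$. All rounds of a phase, except possibly the last, fall under the second case. Each of these raises $\sum_{s\in\mathcal S_1}v^{\hat\pi}(s)$ by more than $\Phi_0/(16H)$, and the total rise is at most $l_1\Phi_0$. So a phase has at most $16Hl_1+1$ rounds. By Lemma 2.5 there are at most $m(1+\log_2(32H^2))$ phases. ∎

## 5. Constructing 2-TBSGs on Which the Algorithms Cycle

We now show that the weight in Theorem 4.1 cannot be lowered at all.

**Theorem 5.1.** *Let $\lambda\ge1$, and let $d\ge1$ be an integer with $\lambda(1+1/d)<\gamma H$. There is a 2-TBSG with discount factor $\gamma$ and at most $d+1$ actions per state on which Algorithm 1 cycles. At every step of the cycle, the entering action is uniquely determined.*

*Consequently, Algorithm 1 terminates on all games with discount factor $\gamma$, from all initial strategies, if and only if $\lambda\ge\gamma/(1-\gamma)$.*

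The idea is that a long path of states, each with an improving switch of size about 1, hides a total improvement of about $H$. The opponent is drawn to the start of such a path, and loses when the path is repaired. After $d$ of these losses, a state of the opponent has an improving switch of size about 1 itself. We arrange for these states to form new long paths, so that the process repeats.

**Parameters.** The hypothesis implies $\gamma>1/2$. Choose $\varepsilon>0$ small and an integer $K\ge2$ large so that $b=1-2\varepsilon$ satisfies
$$(1+\gamma)b>1,\qquad\varepsilon<\frac b{dH},\qquad\lambda\Bigl(1+\frac1d\Bigr)\le\gamma Hb(1-\gamma^K).\tag{4}$$
Put $N=(K+1)d$, and choose numbers
$$1=h_0>h_1>\dots>h_N>\theta_1>\dots>\theta_N>1-\varepsilon.$$

Let $T$ be a tree with a root $o$ at level 0 and $N$ branches. Branch $n$ consists of the nodes $(n,1),\dots,(n,K)$, at levels $1,\dots,K$. We call $(n,K)$ *leaf $n$*, and we write $\bar x$ for the parent of $x$.

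For the root, put $b_o=1-\varepsilon$ and $h_o=h_0$. For $x=(n,i)$, put $b_x=b$, $h_x=h_n$, and
$$\alpha_x=\begin{cases}(\theta_n-b)/b_o&\text{if }i=1,\\ \gamma&\text{if }i\ge2.\end{cases}$$
Since $\varepsilon<\theta_n-b<2\varepsilon<\gamma b$, we have $0<\alpha_x\le\gamma$. Define $f(o)=b_o$ and $f(x)=b_x+\alpha_xf(\bar x)$. Induction along a branch gives
$$f(n,1)=\theta_n,\qquad f(n,i)>1\ \text{ for } i\ge2,\qquad Hb(1-\gamma^K)\le f(n,K)<H.\tag{5}$$

**The game.** The states are an absorbing sink with reward 0 and four copies $T_0,\dots,T_3$ of $T$, with indices taken modulo 4. Player 1 owns the sink and the even copies, and player 2 owns the odd copies. Put $\omega_t=1$ for even $t$ and $\omega_t=-\lambda$ for odd $t$. A state $x$ at level $i$ of $T_t$ has actions $0,\dots,d$.

- Action 0 has reward $b_x/\omega_t$. If $x\ne o$, it moves to $\bar x$ with probability $\alpha_x/\gamma$.
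- Action $j\ge1$ has reward $\bigl(h_x+b_x(d+1-j)/d\bigr)/\omega_t$. It moves to leaf $id+j$ of $T_{t-1}$ with probability
$$\frac{|\omega_{t-1}|}{|\omega_t|}\cdot\frac{h_x+b_x/d}{\gamma f(id+j,K)},$$
which is at most 1 by (4) and (5).

All remaining probability goes to the sink.

Given a strategy $\pi$ and a state $x\in T_t$, put $u(x)=\omega_tv^\pi(x)$. If $a$ is action $j$ of $x$, put $q(x,j)=\omega_t(r_a+\gamma P_av^\pi)$. Let $z_{t,n}$ be the value of $u$ at leaf $n$ of $T_t$, divided by $f(n,K)$. For $x$ at level $i$ of $T_t$, the definitions give
$$\begin{aligned}q(x,0)&=b_x+\alpha_xu(\bar x),\\ q(x,j)&=b_x\Bigl(1-\frac jd\Bigr)+\Bigl(h_x+\frac{b_x}d\Bigr)(1-z_{t-1,\,id+j}),\qquad1\le j\le d,\end{aligned}\tag{6}$$
where the term $\alpha_xu(\bar x)$ is absent at the root. Also $u(x)=q(x,\pi(x))$.

Call $q(x,j)-u(x)=\omega_tr^\pi_a$ the *score* of the action. The action of the sink has score 0. Algorithm 1 always switches to an action of largest score.

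**The cycle.** Let $\sigma_t$ use action $d$ throughout $T_t$ and action 0 in the other three trees. We pass from $\sigma_t$ to $\sigma_{t+1}$ in blocks $n=1,\dots,N$. Write $n=id+j$ with $0\le i\le K$ and $1\le j\le d$. Block $n$ has two parts.

- **(a)** The states at level $i$ of $T_{t+1}$ switch from action $j-1$ to action $j$, in increasing order of their branches.
- **(b)** The states $(n,1),\dots,(n,K)$ of $T_t$ switch from action $d$ to action 0, in this order. If $n=1$, the root of $T_t$ makes the same switch before them.

These blocks do transform $\sigma_t$ into $\sigma_{t+1}$. Taking $t=0,1,2,3$ gives a closed sequence of strategies.

**Lemma 5.2.** *Let $\pi$ be a strategy in this sequence, and let $c$ be the score of the next switch.*

1. *We have $c>0$, and every other action has score less than $c$ at $\pi$.*
2. *After the switch, every action of the player who did not move has score less than $c$.*

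*Proof.* Suppose that the next switch belongs to block $n=id+j$ of the passage from $\sigma_t$ to $\sigma_{t+1}$. The trees $T_{t+2}$ and $T_{t+3}$ use only action 0. So $u=f$ on both, and all their $z$-values equal 1. We compute the scores one tree at a time from (6).

*The tree $T_{t+3}$.* For $j'\ge1$ we have $q(x,j')=b_x(1-j'/d)<f(x)$. No score is positive.

*The tree $T_t$.* Again $q(x,j')=b_x(1-j'/d)$ for $j'\ge1$. The set of states using action 0 is closed under taking parents. These states therefore have $u=f$ and no positive score.

A state $x$ using action $d$ has $u(x)=0$, and its unique best action is 0. The score of that action is $f(x)$ if $x$ is the root or if $\bar x$ uses action 0, and it is $b$ otherwise. By (5) and the ordering of the $\theta$'s, the unique best action in $T_t$ is the first pending switch of part (b). Its score is
$$1-\varepsilon\ \text{ at the root},\qquad\theta_n\ \text{ at }(n,1),\qquad\text{greater than }1\ \text{ at later states}.\tag{7}$$
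Moreover, $z_{t,\mu}=1$ for $\mu<n$, and $z_{t,\mu}=0$ for $\mu\ge n$.

*The tree $T_{t+1}$.* A state at a level less than $i$ uses action $d$ and has $u=0$. Its largest score is $b_x\le1-\varepsilon$. There are no such states when $n=1$.

For a state $x$ at level $i$,
$$q(x,j')=\begin{cases}b_x(1-j'/d)&\text{if }0\le j'<j,\\ h_x+b_x\bigl(1-(j'-1)/d\bigr)&\text{if }j\le j'\le d.\end{cases}$$
Since $h_x>b_x$, its unique best action is $j$. If $x$ still uses $j-1$, then $u(x)\ge b/d$ and action $j$ has score $h_x$. If $x$ already uses $j$, then $u(x)>1-\varepsilon$ and no score at $x$ is positive.

A state $x$ at a level greater than $i$ uses action 0. By induction on the level, $u(x)=b+\alpha_xu(\bar x)\ge b$. The largest score of its other actions is
$$h_x-\alpha_xu(\bar x).$$
If $x$ is at level 2 or more, this is at most $1-\gamma b/d$, which is less than $1-\varepsilon$ by (4) and $\gamma>1/H$. If $x$ is at level 1, then $i=0$. In this case the score is less than $h_0=1$ before the root makes its switch in part (a). After that switch it is less than $1-\alpha_xb_o<1-\varepsilon$.

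In particular, all leaves of $T_{t+1}$ have $u\ge b/d$. Hence $z_{t+1,\mu}>b/(dH)>\varepsilon$ for every $\mu$.

*The tree $T_{t+2}$.* By the last inequality, for $j'\ge1$,
$$q(x,j')<b_x\Bigl(1-\frac1d\Bigr)+\Bigl(1+\frac{b_x}d\Bigr)(1-\varepsilon)<b_x+1-\varepsilon.$$
Since $u(x)=f(x)\ge b_x$, all scores are less than $1-\varepsilon$.

We can now prove item 1. During part (a), the next switch is the unique best action in $T_{t+1}$, and its score lies in $[h_N,1]$. All scores in the other trees are at most $\theta_1<h_N$. During part (b), all scores outside $T_t$ are at most $1-\varepsilon$, and they are strictly smaller when $n=1$. Together with (7), this proves item 1.

For item 2 there are three cases.

- After a switch of part (a), no switch of part (b) has yet been made in this block. The scores of the other player are at most $\theta_1<c$.
- After a switch of part (b) other than the last, the scores of the other player are at most $1-\varepsilon$, and strictly smaller when $n=1$. By (7) they are less than $c$.
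- The last switch of a block has $c=f(n,K)>1$. It is followed by part (a) of the next block, where all scores are at most 1. ∎

*Proof of Theorem 5.1.* By Lemma 5.2(1), Algorithm 1 started at $\sigma_0$ follows the closed sequence forever, with a unique choice at each step. If $1\le\lambda<\gamma H$, the hypothesis of the theorem holds for all large $d$. If $\lambda\ge\gamma H$, Theorem 4.1 gives termination. ∎

**Remark 2.** The case $d=1$ gives cycles with at most two actions per state whenever $1\le\lambda<\gamma H/2$. For example, $\gamma=0.9$, $\lambda=1$, $\varepsilon=0.05$ and $K=3$ satisfy (4). They give a game with 53 states and a cycle of length 104.

Lemma 5.2(2) lets us transfer the cycle to Algorithm 2. We run it in two copies of the game with the owners exchanged, so that each player always has a scheduled switch available.

**Theorem 5.3.** *For every $\gamma>1/2$ there is a constant $C(\gamma)$ with the following property. For every $k\ge1$, Algorithm 2 cycles on some 2-TBSG with discount factor $\gamma$ and at most $C(\gamma)k$ states and actions, however ties are broken.*

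*Proof.* Choose $\gamma'\in(1/2,\gamma)$ and an integer $d$ with $1+1/d<\gamma'/(1-\gamma')$. Build the game above for $\gamma'$ and $\lambda=1$. Multiply every probability of moving to a non-sink state by $\gamma'/\gamma$, and send the remaining probability to the sink. With discount factor $\gamma$, the resulting game $G$ has the same values and scores.

Let $\pi^0,\pi^1,\dots$ be its periodic sequence. Let $a_p$ be the action that enters at $\pi^p$, and let $c_p$ be its score. By finiteness we can choose $\eta>0$ so that $1+\eta\le\gamma/\gamma'$, and so that for every $p$, each score below $c_p$ at $\pi^p$ or $\pi^{p+1}$ stays below $c_p$ when multiplied by $1+\eta$.

Let $\bar G$ be $G$ with the owners exchanged and the rewards negated. In both games, the score of an action is its reduced cost for player 1 and the negative of its reduced cost for player 2. At corresponding strategies, corresponding actions thus have equal scores.

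Take the disjoint union of $G$ and $\bar G$. For each non-sink state $x$ of player 2, add $k-1$ further states of player 2, called the *shadows* of $x$. A shadow has the actions of $x$, with the rewards and the non-sink transition probabilities multiplied by $1+\eta$. Its remaining probability goes to the sink.

No action leads to a shadow, so switching a shadow changes no other value. A shadow that uses the same action as $x$ has $1+\eta$ times the scores of $x$. The whole game has at most $C(\gamma)k$ states and actions.

Suppose that a round starts with both copies at $\pi^p$ and with every shadow using the action of its original. Player 1 owns each action of $G$ in exactly one copy. By Lemma 5.2(1), player 1 switches to $a_p$ in the copy where it owns that action.

In that copy, all scores of player 2 are now less than $c_p$, including those of the shadows. This follows from Lemma 5.2(2) and the choice of $\eta$. In the other copy, player 2 owns $a_p$, with score $c_p$, and its $k-1$ shadow actions, with score $(1+\eta)c_p$. All other scores there are less than $c_p$.

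A shadow has no positive score once it has switched to $a_p$. So the $k$ steps of player 2 switch the $k-1$ shadows and then the original state. The round ends with both copies at $\pi^{p+1}$ and with all shadows agreeing with their originals. By induction the algorithm cycles. ∎

**Remark 3.** Fix $\gamma>1/2$ and consider all games with at most $l$ states. By Theorem 5.3, every $k\le l/C(\gamma)$ can fail. By Theorem 4.2, every $k\ge C'(\gamma)l$ succeeds, for a suitable constant $C'(\gamma)$. The required number of replies is therefore $\Theta(l)$.

## 6. Conclusion

The optimal counterstrategy in the simplex strategy iteration can be replaced by simplex steps, provided that player 2 has enough precedence. Measured as a weight on reduced costs, the required precedence is exactly $\gamma/(1-\gamma)$. Measured as a number of replies, it is $\Theta(l)$ for each fixed $\gamma>1/2$. With suitable parameters, both methods are strongly polynomial for fixed $\gamma$ and save a factor of $m$ in the total pivot bound.

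Two questions remain open. At the critical weight $\lambda=\gamma/(1-\gamma)$ we have proved termination but no polynomial bound. We have also not determined how the required number of replies depends on $\gamma$.

## References

1. M. Akian and S. Gaubert, *Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial*, arXiv:1310.4953, 2013.
2. K. Badger, J. Huang and M. Petrik, *Convergence of fast policy iteration in Markov games and robust MDPs*, arXiv:2508.06661, 2025.
3. A. Condon, *On algorithms for simple stochastic games*, in Advances in Computational Complexity Theory, DIMACS Series 13, 1993.
4. T. D. Hansen, P. B. Miltersen and U. Zwick, *Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor*, J. ACM 60 (2013).
5. C. P. Ho, M. Petrik and W. Wiesemann, *Partial policy iteration for $L_1$-robust Markov decision processes*, J. Mach. Learn. Res. 22 (2021).
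6. Z. Jia, Z. Wen and Y. Ye, *Toward solving 2-TBSG efficiently*, arXiv:1906.03553, 2019.
7. D. L. Kaufman and A. J. Schaefer, *Robust modified policy iteration*, INFORMS J. Comput. 25 (2013).
8. S. Mei, *Simple strategy-iteration with Dantzig's rule is not strongly polynomial on turn-based deterministic games*, arXiv:2610.27386, 2026.
9. S. Mei, C. Sun and Y. Ye, *The simple strategy-iteration method is strongly polynomial for the turn-based deterministic forward game*, arXiv:2606.29568, 2026.
10. M. A. Pollatschek and B. Avi-Itzhak, *Algorithms for stochastic games with geometrical interpretation*, Management Sci. 15 (1969).
11. I. Post and Y. Ye, *The simplex method is strongly polynomial for deterministic Markov decision processes*, Math. Oper. Res. 40 (2015).
12. X. Qiao and T. Yao, *A common exponential lower bound for Dantzig and modified simplex in deterministic discounted games*, arXiv:2611.22977, 2026.
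13. B. Scherrer, *Improved and generalized upper bounds on the complexity of policy iteration*, Math. Oper. Res. 41 (2016).
14. L. S. Shapley, *Stochastic games*, Proc. Natl. Acad. Sci. USA 39 (1953).
15. A. Stickney and L. Watson, *Digraph models of Bard-type algorithms for the linear complementarity problem*, Math. Oper. Res. 3 (1978).
16. J. van der Wal, *Discounted Markov games: generalized policy iteration method*, J. Optim. Theory Appl. 25 (1978).
17. Y. Ye, *The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate*, Math. Oper. Res. 36 (2011).
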